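\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sp}{\mathcal{S}_\perp}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Independent Random Starts Give a Short, Corrected Proof of Robust Recovery of Subspaces of Unknown Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust subspace recovery asks for the subspace that contains the inliers of a corrupted dataset. The main theorem of Giampouras, Haeffele and Vidal asserts that $c'$ randomly started runs of a projected subgradient method span the orthogonal complement of a subspace of unknown codimension $c\le c'$, except with probability $2e^{-C_2\epsilon^2}$. We show that this bound is false for every $c\ge2$, so the theorem cannot be proved as stated. Under its hypotheses we give a short proof of the same conclusion with failure probability $e^{-C_2\epsilon^2}+e^{-(c'-c+1)\tau/2}$. Here $\tau$ is set by the step sizes, and is at least of order $\sqrt{D/c}$ in ambient dimension $D$ when they suit a typical start. The new exponent is optimal up to an absolute constant for $c'\ge2c-2$. The proof is a scalar recursion followed by a union bound, and needs no earlier convergence theorem and no singular value estimate. The continuous version of the theorem follows at full strength in a few lines.
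\end{abstract}

\section{Introduction}
In robust subspace recovery (RSR) one observes an unlabeled mixture of $N$ inliers, which span a $d$-dimensional subspace $\cS\subset\mathbb R^D$, and $M$ outliers. The goal is to find $\cS$. When the codimension $c=D-d$ is small, it is economical to look for the orthogonal complement $\Sp$.

\textbf{Dual Principal Component Pursuit (DPCP).} Let $X$ and $O$ have the inliers and the outliers as columns. \citet{TV} search for a normal vector of $\cS$ through
\begin{equation}\label{eq:dpcp}
\min_{\|b\|=1}\ \|X^\top b\|_1+\|O^\top b\|_1,
\end{equation}
and \citet{Zhu} apply a projected subgradient method (PSGM) to this problem.

\textbf{DPCP for unknown $c$.} \citet{GHV}, henceforth GHV, run PSGM from $c'\ge c$ independent random points. Their main result, Theorem~7, says that the limits span $\Sp$ with high probability. They write the limits as normalized projections onto $\Sp$ of the columns of a perturbed initial matrix $B^0-\hat\Delta$, and show that this matrix has full column rank. That does not suffice: for nonzero $n\in\Sp$ and $s\in\cS$, the independent vectors $n+s$ and $n-s$ have the same projection.

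\textbf{Contributions.} The gap cannot be closed without changing the probability bound. Once that is done, there is a much simpler proof.
\begin{enumerate}
\item For the continuous problem we prove GHV's Theorem~5 in full (Theorem~\ref{thm:cont}).
\item For the discrete problem we prove their Theorem~7 with a corrected probability (Theorem~\ref{thm:main}). This gives the original bound when $c=1$ or $C_2\epsilon^2\le(c'-c+1)\tau/2$. Elsewhere it can fall short of the original statement.
\item We show that the original statement fails for every $c\ge2$, whatever its absolute constants, already with one outlier (Proposition~\ref{prop:counter}).
\end{enumerate}

\section{Related work}
\textbf{Robust subspace recovery.} \citet{LM} survey the field. The closest work is GHV, and we know of no later proof or correction of their theorem. We keep their observation that inliers contribute nothing to the $\Sp$ component of a subgradient. The geometric quantities below, and the splitting of subgradients into radial and tangential parts, come from \citet{Zhu}.

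\textbf{Geometrically diminishing steps.} Bounding the error inductively by a multiple of the step size goes back to \citet{Goffin}; see also \citet{Davis}. GHV import convergence from \citet[Theorem~3]{Zhu}. We prove it directly, by a variant of this induction that uses the sum of the remaining steps.

\textbf{Rank of random matrices.} GHV combine singular value perturbation with \citet[Theorem~5.58]{Ver}. We use only that the runs are independent, and reveal their limits one at a time. This is a classical device in the study of singular random matrices, going back to \citet{Komlos}.

\section{Dual Principal Component Pursuit and the Projected Subgradient Method}\label{sec:setup}
Data points have unit norm, $\|\cdot\|$ is the Euclidean norm, and $\sgn0=0$. Let $P$ and $Q$ be the orthogonal projections onto $\cS$ and $\Sp$. PSGM for \eqref{eq:dpcp} is
\begin{equation}\label{eq:psgm}
b^{k+1}=\frac{b^k-\mu^kg(b^k)}{\|b^k-\mu^kg(b^k)\|},\qquad g(b)=X\sgn(X^\top b)+O\sgn(O^\top b).
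\end{equation}
The steps are $\mu^k=\mu^0>0$ for $k<K_0$ and $\mu^k=\mu^0\beta^{\lfloor(k-K_0)/K_*\rfloor+1}$ for $k\ge K_0$, where $0<\beta<1$. Run $i\in\{1,\dots,c'\}$ has initial step $\mu_i^0$, and the starts $b_i^0$ are independent and uniform on the unit sphere. Put
\[
t_i=\frac{\|Pb_i^0\|}{\|Qb_i^0\|},\qquad n_i=\frac{Qb_i^0}{\|Qb_i^0\|},\qquad m=c'-c+1,\qquad \tau=\frac{K_0}{K_*}\ln\frac1\beta .
\]
Thus $t_i$ is the tangent of the angle between $b_i^0$ and $\Sp$.

Let $s$ range over unit vectors of $\cS$ and $b$ over unit vectors of $\mathbb R^D$. Write $c_{X,\min}$ and $c_{X,\max}$ for the extreme values of $\|X^\top s\|_1/N$, and $c_{O,\max}$ for the maximum of $\|O^\top b\|_1/M$. Define
\begin{gather*}
\eta_X=\tfrac1N\sup_s\|(P-ss^\top)X\sgn(X^\top s)\|,\qquad
\eta_O=\tfrac1M\sup_b\|(I-bb^\top)O\sgn(O^\top b)\|,\\
a=Nc_{X,\min},\qquad H=N\eta_X+M\eta_O,\qquad L=H+Nc_{X,\max}+Mc_{O,\max}.
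\end{gather*}
Let $c_D\sim\sqrt{2/(\pi D)}$ be the mean absolute value of one coordinate of a uniform unit vector in $\mathbb R^D$. Averaging over $b$ shows that $c_{O,\max}\ge c_D$.

The hypotheses are GHV's Assumption~1 and the step-size conditions in the full version of their Theorem~1.

\medskip\noindent\textbf{Assumption 1.} \emph{For every $i$, $t_iH<a$.}

\medskip\noindent\textbf{Assumption 2.} \emph{With $\mu'=1/(4\max\{a,Mc_{O,\max}\})$, for every $i$,}
\[
\mu_i^0\le\mu',\qquad K_0\mu_i^0\bigl(a-\max\{1,t_i\}H\bigr)\ge t_i,\qquad \sqrt2\,\beta K_*\mu'(a-H)\ge1 .
\]
Their theorem is phrased in terms of
\[
r_i=\frac{1+\mu_i^0L}{1-\mu_i^0Mc_D}\,\beta^{1/K_*},\qquad \kappa=\max_i\frac{M\mu_i^0e^{\tau}}{1-r_i}.
\]
In the discrete case we require $r_i<1$ throughout, as their Lemma~8 does. Let $\cA$ be the event that both assumptions hold. Let $\cF$ be the event that the runs fail to converge to vectors whose span is $\Sp$.

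\begin{claim}[Theorem 7 of GHV]\label{claim}
There are absolute constants $C_1,C_2>0$ such that $\Pb(\cA\cap\cF)\le2e^{-C_2\epsilon^2}$ whenever $c'\ge c$, $\epsilon\ge0$ and
\begin{equation}\label{eq:cond}
1-C_1\sqrt{c'/D}-\epsilon/\sqrt D>\sqrt{c'}\,\kappa\,(\eta_O+c_{O,\max}-c_D).
\end{equation}
\end{claim}

\noindent\textbf{Remark.} We have resolved two misprints. First, GHV print $c_d$ in \eqref{eq:cond}, although the error term it controls is defined with $c_D$, after their (13). Since $c_d>c_D$, our counterexample refutes both versions. Second, their formulas for $\eta_X$ maximize over the whole sphere, once with a factor $1/M$. The definition above is the one consistent with their statement that $\eta_X\to0$ for uniform inliers. One could also read the claim as a bound on $\Pb(\cF\mid\cA)$. That reading is stronger, so it is refuted as well; its corrected form follows Theorem~\ref{thm:main}.

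\section{Recovery of subspaces of unknown codimension}
Consider one run and drop the index $i$. Let $s(b)=Pb/\|Pb\|$, with $s(b)=0$ if $Pb=0$. In both versions of the problem we will write
\begin{equation}\label{eq:split}
g(b)=\alpha(b)\,b+a\,s(b)+\zeta(b),\qquad 0\le\mu^k\alpha(b)\le\tfrac14 .
\end{equation}
The radial term and the normalization in \eqref{eq:psgm} only change the length of a step. Indeed, define $z^0=b^0/\|Qb^0\|$ and
\begin{equation}\label{eq:z}
z^{k+1}=z^k-\lambda_k\bigl(a\,s(b^k)+\zeta(b^k)\bigr),\qquad \lambda_k=\frac{\mu^k\|z^k\|}{1-\mu^k\alpha(b^k)} .
\end{equation}
Then $b^k=z^k/\|z^k\|$ as long as these vectors are nonzero. We track $u_k=\|Pz^k\|$ and $Qz^k$, which start at $t$ and $n$.

Let $R_k=\sum_{j\ge k}\mu^j$, so that $R_k\to0$. Assumption~2 gives $aK_0\mu^0\ge t$ and $\beta K_*\ge2\sqrt2$. After step $k$ there remain $K_*$ steps of size $\beta\mu^k$. Hence
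\begin{equation}\label{eq:budget}
a\mu^k\le\tfrac14,\qquad aR_0\ge t,\qquad R_{k+1}\ge2\sqrt2\,\mu^k .
\end{equation}

\subsection{Convergence of the iterates in the continuous version}
Here the data are uniform measures and the outliers have mass $p<1$. GHV's iteration is \eqref{eq:psgm} with $g(b)=pc_Db+a\,s(b)$, where $a=(1-p)c_d$. Assumption~2 is read with $H=0$ and with $pc_D$ in place of $Mc_{O,\max}$. Since $\zeta=0$, the component $Qz^k$ never moves.

\begin{theorem}[Theorem 5 of GHV]\label{thm:cont}
In the continuous version, let $c'\ge c$ and choose the steps so that Assumption~2 holds. Almost surely $b_i^k\to n_i$ for every $i$, and these limits span $\Sp$.
\end{theorem}

\subsection{Convergence of the iterates in the discrete version}
If $s=s(b)\ne0$, then $X\sgn(X^\top b)=\|X^\top s\|_1s+\xi$, where $\xi\perp s$ and $\|\xi\|\le N\eta_X$. The vector $\xi$ is the gradient, along the unit sphere of $\cS$, of the even piecewise linear function $\|X^\top s\|_1$. Integrating from a minimizer along an arc of length at most $\pi/2$ gives $0\le\|X^\top s\|_1-a\le\frac\pi2N\eta_X$.

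Thus $X\sgn(X^\top b)-a\,s(b)$ lies in $\cS$ and has norm at most $\sqrt{1+\pi^2/4}\,N\eta_X\le2N\eta_X$. This also holds when $s(b)=0$. By definition, $O\sgn(O^\top b)$ is within $M\eta_O$ of $\|O^\top b\|_1b$. So under Assumption~2, \eqref{eq:split} holds with
\begin{equation}\label{eq:zeta}
\alpha(b)=\|O^\top b\|_1,\qquad \|\zeta(b)\|\le2H,\qquad \|Q\zeta(b)\|\le M\eta_O .
\end{equation}

Two lemmas now suffice. The first says that each run ends near its continuous limit.

\begin{lemma}\label{lem:run}
Suppose that Assumptions~1 and~2 hold, $t\ge50$ and $\kappa\eta_O\le1$. Then $z^k$ converges to some $z^*\in\Sp$ with $\|z^*-n\|\le\delta:=\kappa\eta_Oe^{-\tau/2}/100$. In particular $b^k\to z^*/\|z^*\|$.
\end{lemma}

The second says that such perturbations, made separately in each run, rarely destroy the span.

\begin{lemma}\label{lem:span}
Let $n_1,\dots,n_{c'}$ be independent uniform unit vectors of $\Sp$, with $c'\ge c$. Let $y_i\in\Sp$ be a measurable function of $n_i$ with $\|y_i-n_i\|\le\delta$. Then the $y_i$ fail to span $\Sp$ with probability at most $(6\delta\sqrt c)^m$.
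\end{lemma}

\begin{theorem}\label{thm:main}
Let $C_1=200$ and $C_2=1/25000$. If $c'\ge c$, $\epsilon\ge0$ and \eqref{eq:cond} holds, then
\begin{equation}\label{eq:main}
\Pb(\cA\cap\cF)\ \le\ e^{-C_2D}+\bigl(\sqrt c\,\kappa\eta_Oe^{-\tau/2}\bigr)^m\ \le\ e^{-C_2\epsilon^2}+e^{-m\tau/2}.
\end{equation}
For $c=1$ the second term can be omitted. Hence the bound of Claim~\ref{claim} holds if $c=1$ or $C_2\epsilon^2\le m\tau/2$.
\end{theorem}

\noindent\textbf{Remark.} Suppose in addition that each start satisfies the two assumptions with probability at least $1/2$. Then \eqref{eq:main} also bounds $\Pb(\cF\mid\cA)$, and $\tau\ge\frac25\sqrt{D/c}$ (see the end of Appendix~\ref{app:main}). In this case the original bound holds for every $\epsilon$ allowed by \eqref{eq:cond} once $m\ge\sqrt{cD}/5000$. We have not optimized the constants.

\section{A counterexample}
One outlier $v\in\Sp$ creates a crease in the objective along $v^\perp$. Runs that start close enough to the crease converge into it.

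\begin{proposition}\label{prop:counter}
Fix $c'\ge c\ge2$ and $C_1>0$. For all large $D$ there are a dataset with $M=1$ and a step-size rule, with $r_i<1$ and $2\sqrt D\le\tau\le3\sqrt D$, such that \eqref{eq:cond} holds with $\epsilon=\sqrt D/2$ and
\[
\Pb(\cA\cap\cF)\ge e^{-3c'\tau}.
\]
\end{proposition}

Claim~\ref{claim} would give $e^{-9c'\sqrt D}\le2e^{-C_2D/4}$, which is false for large $D$. If $c'\ge2c-2$, the lower bound is at least $e^{-6m\tau}$, so the exponent $m\tau/2$ in \eqref{eq:main} cannot be improved by more than a factor of $12$. We do not know the optimal dependence on $c$ when $c'$ is close to $c$.

\section{Conclusions}
Recovery without knowledge of the codimension rests on two facts: each run nearly keeps the direction of its initial normal component, and the runs are independent. They yield an elementary proof of GHV's guarantee with a corrected failure probability. The correction is needed because an outlier can capture every run.

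\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:cont}}
By \eqref{eq:z}, $Qz^k=n$ for all $k$. Hence $\mu^k\le\lambda_k\le\frac43\mu^k(1+u_k)$, and
\[
u_{k+1}\le|u_k-a\lambda_k|\le\max\{u_k-a\mu^k,\ \tfrac43a\mu^k\}.
\]
Induction with \eqref{eq:budget} gives $u_k\le aR_k\to0$, so $b^k\to n$. The $n_i$ are independent and uniform on the sphere of $\Sp$, where proper subspaces have measure zero. So the first $c$ of them almost surely form a basis. \qed

\subsection{Proof of Lemma~\ref{lem:run}}
\emph{Sum of the steps.} Put $\rho=\beta^{1/K_*}=e^{-\tau/K_0}$. From $(1+a\mu^0)\rho\le r<1$ and $a\mu^0\le\frac14$ we get
\begin{equation}\label{eq:tau}
\tau\ge K_0\ln(1+a\mu^0)\ge\tfrac45aK_0\mu^0\ge\tfrac45t ,
\end{equation}
so $\tau\ge40$. Since $\mu^k\le\mu^0\rho^{k-K_0}$ and $K_0(1-\rho)\le\tau$,
\[
MR_0\le M\mu^0\Bigl(K_0+\frac1{1-\rho}\Bigr)\le\frac{M\mu^0(1+\tau)}{1-r}\le\kappa(1+\tau)e^{-\tau}.
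\]
Therefore
\begin{equation}\label{eq:drift}
2tM\eta_OR_0\le\tfrac52\tau(1+\tau)e^{-\tau}\kappa\eta_O\le\delta\le0.01 .
\end{equation}

\emph{One step.} We show by induction that
\begin{equation}\label{eq:inv}
u_k\le t,\qquad \|Qz^k-n\|\le2tM\eta_O(R_0-R_k).
\end{equation}
This is clear for $k=0$. If it holds at $k$, then $0.99\le\|Qz^k\|\le1.01$ by \eqref{eq:drift}. So $(u_k+0.99)/\sqrt2\le\|z^k\|\le u_k+1.01$, and
\[
0.7\mu^k(1+u_k)\le\lambda_k\le1.35\mu^k(1+u_k)\le2t\mu^k .
\]
By \eqref{eq:z} and \eqref{eq:zeta}, $\|Qz^{k+1}-Qz^k\|\le2tM\eta_O\mu^k$. This gives the second part of \eqref{eq:inv} at $k+1$, and in particular $z^{k+1}\neq0$. Assumption~1 gives $\|\zeta\|\le2a/t\le0.04a$, so
\[
u_{k+1}\le|u_k-a\lambda_k|+0.04a\lambda_k=\max\{u_k-0.96a\lambda_k,\ 1.04a\lambda_k-u_k\}.
\]
Insert the bounds on $\lambda_k$, and use $0.96\cdot0.7>\frac12$, $1.04\cdot1.35<\sqrt2$ and $\sqrt2a\mu^k\le1$. The result is
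\begin{equation}\label{eq:rec}
1+u_{k+1}\le\max\bigl\{(1-\tfrac12a\mu^k)(1+u_k),\ 1+\sqrt2a\mu^k\bigr\}.
\end{equation}
Hence $u_{k+1}\le t$, which completes the induction.

\emph{The limit.} We claim that $1+u_k\le e^{aR_k/2}$. For $k=0$ this follows from $1+t\le e^{t/2}$ and \eqref{eq:budget}. If it holds at $k$, both entries of the maximum in \eqref{eq:rec} are at most $e^{aR_{k+1}/2}$, the second because $R_{k+1}\ge2\sqrt2\mu^k$. So $u_k\to0$. The increments of $Qz^k$ are summable, so $z^k\to z^*\in\Sp$. Finally, \eqref{eq:drift} and \eqref{eq:inv} give $\|z^*-n\|\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:span}}
We may assume $q:=3\delta\sqrt c\le\frac12$. Fix a subspace $V$ of codimension $j\ge1$ in $\Sp$. A standard Gaussian vector $G$ of $\Sp$ has uniform direction, independent of its length, and $\Pb(\|G\|^2\le2c)\ge\frac12$. Bounding the density of its $j$ coordinates normal to $V$,
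\[
\tfrac12\Pb\bigl(\dist(n_i,V)\le\delta\bigr)\le\Pb\bigl(\dist(G,V)\le\delta\sqrt{2c}\bigr)\le\bigl(2\delta\sqrt{c/\pi}\bigr)^j .
\]
Hence $\Pb(y_i\in V)\le q^j$.

Call $i$ a \emph{stall} if $y_i$ lies in the span of its predecessors. If the $y_i$ do not span $\Sp$, there are at least $m$ stalls. Let the first $m$ be $i_1<\dots<i_m$. At stall $i_l$ the current span has codimension $j_l=c-i_l+l\ge1$, so the list $(j_1,\dots,j_m)$ determines the $i_l$. Revealing the independent vectors $y_i$ in order, we see that a given list occurs with probability at most $q^{j_1+\dots+j_m}$. The sum over all lists is at most $(q/(1-q))^m\le(2q)^m$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Since $c_{O,\max}\ge c_D$, condition \eqref{eq:cond} implies
\[
c'<D/40000,\qquad \epsilon^2<D,\qquad \sqrt c\,\kappa\eta_O<1 .
\]
This gives the second inequality in \eqref{eq:main}.

Write $b_i^0=G/\|G\|$ with $G$ standard Gaussian in $\mathbb R^D$. Jensen's inequality, applied to $\|G\|^2$ given $b_i^0$, shows that $\Eb e^{D\|Qb_i^0\|^2/4}\le\Eb e^{\|QG\|^2/4}=2^{c/2}$. Now $t_i<50$ means $\|Qb_i^0\|^2>1/2501$, so by Markov's inequality
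\begin{equation}\label{eq:tail}
\sum_i\Pb(t_i<50)\le c'2^{c/2}e^{-D/10004}\le\tfrac12e^{2c'-D/10004}\le\tfrac12e^{-C_2D}.
\end{equation}

Condition on $Pb_1^0,\dots,Pb_{c'}^0$. This fixes the $t_i$ and decides whether $\cA$ holds. The $n_i$ remain independent and uniform, and run $i$ is a function of $n_i$ alone. Suppose that $\cA$ holds and every $t_i\ge50$. By Lemma~\ref{lem:run}, each run converges to the unit vector $z_i^*/\|z_i^*\|\in\Sp$, which settles the case $c=1$. In general, Lemma~\ref{lem:span} with $y_i=z_i^*$ bounds the conditional probability of $\cF$ by $(6\delta\sqrt c)^m\le(\sqrt c\,\kappa\eta_Oe^{-\tau/2})^m$. Adding \eqref{eq:tail} proves the theorem. \qed

\medskip\noindent\emph{The remark after the theorem.} The event $\cA$ is an intersection of independent events, one for each start. If each has probability at least $\frac12$, then $\Pb(t_i<50\mid\cA)\le2\Pb(t_i<50)$, and the same proof bounds $\Pb(\cF\mid\cA)$. Also $\Pb(\|Qb_i^0\|^2\ge3c/D)\le\frac13$, so some start satisfying the assumptions has $t^2>D/(3c)-1\ge D/(4c)$. Then \eqref{eq:tau} gives $\tau\ge\frac25\sqrt{D/c}$.

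\subsection{Proof of Proposition~\ref{prop:counter}}
All limits are taken as $D\to\infty$. Set
\[
\beta=\tfrac12,\qquad K_*=6,\qquad K_0=\lceil20\sqrt D\rceil,\qquad N=\lceil e^{2\tau}\rceil ,
\]
so that $\tau=K_0(\ln2)/6\in[2\sqrt D,3\sqrt D]$. The only outlier is a unit vector $v\in\Sp$. Thus $c_{O,\max}=1$ and $\eta_O\le1$.

\emph{The inliers.} Draw them independently and uniformly from the sphere of $\cS$. For a fixed unit $s\in\cS$, Hoeffding's inequality shows that $\|X^\top s\|_1/N$ differs from $c_d$ by more than $D^{-3}$ with probability at most $2e^{-2N/D^6}$. This function of $s$ is $1$-Lipschitz, and the sphere has a $D^{-3}$-net of size at most $(3D^3)^D$. So we can fix $X$ for which $c_{X,\min}$ and $c_{X,\max}$ are within $2D^{-3}$ of $c_d$. By duality, $\|X\sigma\|\le Nc_{X,\max}$ for all $\sigma\in[-1,1]^N$. Pythagoras' theorem then gives $\eta_X^2\le c_{X,\max}^2-c_{X,\min}^2\le8c_dD^{-3}$. Consequently
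\[
a\sim Nc_d\to\infty,\qquad H/a=O(D^{-5/4}),\qquad L/a\to1 .
\]

\emph{The hypotheses.} Give every run the initial step $\mu^0=1/(10a)$, which is less than $\mu'=1/(4a)$. Then
\[
r_i\to1.1\cdot2^{-1/6}<1,\qquad \sqrt2\beta K_*\mu'(a-H)\to\tfrac{3\sqrt2}4>1,\qquad K_0\mu^0(a-\sqrt DH)\sim2\sqrt D .
\]
So $\cA$ holds whenever every $t_i\le\sqrt D$. Moreover $\kappa=O(e^\tau/a)=O(\sqrt De^{-\tau})$. With $\epsilon=\sqrt D/2$, the left side of \eqref{eq:cond} tends to $\frac12$ and the right side tends to $0$.

\emph{Capture.} Let $w_k=|v^\top b^k|$. We have $v^\top g(b)=\sgn(v^\top b)$, and the denominator in \eqref{eq:psgm} is at least $1-\mu^0L\ge\frac89$. Hence $w_{k+1}\le\frac98|w_k-\mu^k|$. Suppose that a block of constant step $\mu$ begins with $w\le\frac94\mu$. Then $w\le2\mu$ after its first step and $w\le\frac98\mu$ after each later one. The next block has step $\mu/2$, so it too begins with $w$ at most $\frac94$ times its step. Thus $w_0\le\mu^0$ forces $w_k\to0$. If this happens in every run, any limits are orthogonal to $v$ and $\cF$ occurs.

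\emph{The probability.} Choose a plane in $\Sp$ containing $v$, and let $x$ be the projection of $b^0$ onto it. Since $\|x\|^2$ has the $\mathrm{Beta}(1,\frac{D-2}2)$ law,
\[
\Pb\Bigl(\|x\|^2\ge\frac1{D+1}\Bigr)=\Bigl(1+\frac1D\Bigr)^{-(D-2)/2}\ge\frac12 ,
\]
and this event implies $t\le\sqrt D$. The direction of $x$ is uniform on a circle and independent of $\|x\|$. With probability at least $2\mu^0/\pi$ it satisfies $|v^\top x|\le\mu^0\|x\|$, which implies $w_0\le\mu^0$. Both events hold with probability at least $\mu^0/\pi\ge1/(10\pi N)\ge e^{-3\tau}$. Independence of the $c'$ starts finishes the proof. \qed

\end{document}
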